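# Primal-dual methods with unrestricted primal step sizes and regularization-independent convergence for nonsmooth optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Chambolle–Pock primal-dual method for nonsmooth optimal control problems with a linear solution operator $S$ and a regularization parameter $\alpha$. Song, Yuan and Yue proved that it converges when its step sizes satisfy $rs\|S\|^2<(4+2\alpha r)/3$. We prove global linear convergence under the weaker condition $3s/(2+s)<\gamma+2/(r\|S\|^2)$, where $\gamma\ge\alpha/\|S\|^2$ is a growth constant of the given problem. The condition is sharp for every $\gamma$. For sparse elliptic problems, and for box-constrained parabolic problems with an interior control region, $\gamma$ can be chosen independently of $\alpha$ for an open and dense set of targets. The primal step size may then be arbitrarily large, and accuracy $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ PDE solves, uniformly in $\alpha$. We also compute the exact local convergence factor, which is at best $1-O(\sqrt\alpha)$ under the earlier condition. Finally, we extend the global estimates to learned solution operators.

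## 1. Introduction

Bounds and sparsity requirements on a control make an optimal control problem nonsmooth, and a partial differential equation (PDE) makes each evaluation of the objective expensive. The cost of a first-order algorithm is therefore its number of PDE solves, which usually grows as the regularization is weakened. We consider the model
$$
\min_{u\in U}\ \frac12\|Su-y_d\|^2+g(u),\qquad g(u)=\frac\alpha2\|u\|^2+\theta(u).\tag{1.1}
$$
Here $S\ne0$ is a bounded linear operator between real Hilbert spaces $U$ and $Y$, $y_d\in Y$ is a target, $\alpha>0$, and $\theta$ is proper, convex and lower semicontinuous. The unique solution $u^*$ is characterized by
$$
p^*=Su^*-y_d,\qquad -S^*p^*\in\partial g(u^*).
$$

### 1.1. State-of-the-art

For small $\alpha$, analyses that use only $\alpha$ and $\|S\|$ give iteration bounds of order $\|S\|\alpha^{-1/2}\log(1/\varepsilon)$. See [2] for primal-dual methods and [16] for a recent optimal proximal gradient method. Linear convergence of primal-dual methods under error bounds, with classical step sizes, is studied in [6].

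When the unregularized control is bang-bang, the constraint itself supplies curvature. This is usually quantified by the measure of the set on which the adjoint state is near a switching level [3, 17]. Growth conditions of this kind give linear rates for conditional gradient methods with line search [5, 9]. We borrow this idea and use it to enlarge the fixed step sizes of a primal-dual method. Genericity of the bang-bang property itself is studied in [4].

### 1.2. The primal-dual method and two model problems

With step sizes $r,s>0$, the method of [2] applied to (1.1) is
$$
\begin{aligned}
u^{k+1}&=\arg\min_u\Big\{g(u)+(S^*p^k,u)+\frac1{2r}\|u-u^k\|^2\Big\},\\
(1+s)p^{k+1}&=p^k+s\big(S(2u^{k+1}-u^k)-y_d\big).
\end{aligned}\tag{1.2}
$$
One iteration costs a state solve and an adjoint solve. Song, Yuan and Yue [13] apply (1.2) to two problems on a bounded domain $\Omega\subset\mathbb R^d$. In both, $U=L^2(X)$ and
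$$
\theta(u)=\mu\|u\|_{L^1}+I_{U_{ad}}(u),\qquad U_{ad}=\{u:a\le u\le b\text{ a.e.}\},
$$
with constants $a<b$.

- **(P)** The parabolic problem has $\mu=0$, $X=\omega\times(0,T)$ with $\omega\subset\Omega$ open, and $Y=L^2(Q)$ with $Q=\Omega\times(0,T)$. The state solves $y_t-\Delta y=u\chi_X$ with zero initial and boundary values.
- **(E)** The sparse elliptic problem has $\mu>0$, $a<0<b$, $X=\Omega$ convex, and $Y=L^2(\Omega)$. The state solves $-\Delta y=u$ with zero boundary values.

### 1.3. Enlarging the step sizes beyond the norm bounds

The condition $rs\|S\|^2<1$ of [2] was relaxed to $rs\|S\|^2<4/3$ in [8]; see also [1, 15]. The main theorem of [13] gives strong convergence, without a rate, if
$$
rs\|S\|^2<\frac{4+2\alpha r}{3}.\tag{1.3}
$$
The closest later result is [14]. It concerns dual extrapolation and $\varrho$-weakly convex $g$ in finite dimensions, and requires $rs\|S\|^2<(2-\varrho r)(2+s)/3$ when $s>1$. Formally setting $\varrho=-\alpha$ gives
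$$
rs\|S\|^2<\frac{(2+\alpha r)(2+s)}3.\tag{1.4}
$$
No condition involving only $\alpha$ and $\|S\|$ can improve (1.4); see Proposition 2.5. To go further, define
$$
D(u,\xi)=(\xi+S^*p^*,\,u-u^*),\qquad \xi\in\partial g(u).
$$
We call $\gamma>0$ a *growth constant* if
$$
D(u,\xi)\ge\gamma\|S(u-u^*)\|^2\quad\text{for all }u\text{ and all }\xi\in\partial g(u).\tag{1.5}
$$
Since $D(u,\xi)\ge\alpha\|u-u^*\|^2$, the value $\gamma=\alpha/\|S\|^2$ is always allowed. Our step-size condition is
$$
\frac{3s}{2+s}<\gamma+\frac2{r\|S\|^2}.\tag{1.6}
$$
For $\gamma=\alpha/\|S\|^2$ it reduces to (1.4), which is weaker than (1.3). The gain comes from larger values of $\gamma$. We prove the following.

1. Under (1.6), the method converges globally and linearly for every convex $\theta$ (Theorem 2.4). This contains the theorem of [13].
2. For (E), and for (P) with smooth $\partial\Omega$ and $\overline\omega\subset\Omega$, the targets that admit a growth constant independent of $\alpha$ contain an open and dense set. For such a target, one fixed $s$ works for **all** $r>0$ and **all** $\alpha>0$. For large $r$, the convergence factor is bounded away from one independently of $\alpha$ (Theorem 3.4).
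3. Under strict complementarity, the exact condition for local linear convergence is (1.4) with $S$ restricted to the inactive set (Theorem 4.1). The rate in item 2 cannot be obtained with step sizes that satisfy (1.3) or (1.4) (Corollary 4.2).

### 1.4. Operator learning

In [13], $S$ and $S^*$ are also replaced by neural surrogates, and error estimates for that scheme are left open. Inexact primal-dual methods with classical step sizes are analyzed in [12]. Theorem 5.1 gives an error estimate for arbitrary nonlinear surrogates throughout the region (1.6). In the setting of item 2, its constants are independent of $\alpha$.

### 1.5. Organization

Section 2 proves convergence under (1.6). Section 3 establishes the uniform growth constant, and Section 4 computes the local convergence factor. Section 5 treats surrogates, and Section 6 concludes.

## 2. Convergence analysis of (1.2) with (1.6)

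In this section $\gamma$ is a growth constant, and $c,C$ denote positive constants that depend only on $s$.

### 2.1. Preliminary

Put
$$
e^k=u^k-u^*,\quad z^k=Se^k,\quad \pi^k=p^k-p^*,\quad N_k^2=\frac1r\|e^k\|^2+\|z^k\|^2+\|\pi^k\|^2,
$$
and
$$
\beta=\frac{3s}{2+s},\qquad \gamma_0=\max\Big\{0,\ \beta-\frac2{r\|S\|^2}\Big\},\qquad \eta=1-\frac{\gamma_0}\gamma .
$$
Condition (1.6) says that $\eta\in(0,1]$. The definition of $\gamma_0$ gives
$$
\frac1{2r}\|e\|^2\ge\frac{\beta-\gamma_0}4\|Se\|^2\qquad(e\in U).\tag{2.1}
$$

The primal step means that $\xi^{k+1}:=-S^*p^k-(u^{k+1}-u^k)/r$ belongs to $\partial g(u^{k+1})$. Writing $D_{k+1}=D(u^{k+1},\xi^{k+1})$, we obtain
$$
D_{k+1}+(\pi^k,z^{k+1})+\frac1{2r}\big(\|e^{k+1}\|^2-\|e^k\|^2+\|e^{k+1}-e^k\|^2\big)=0.\tag{2.2}
$$
The dual step reads
$$
(1+s)\pi^{k+1}=\pi^k+s(2z^{k+1}-z^k).\tag{2.3}
$$

### 2.2. An identity for the dual step

Errors that merely change sign at each step of (2.3) satisfy $\pi^k=\beta z^k$. We use variables that vanish on such errors:
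$$
\tau^k=\pi^k-\beta z^k,\qquad v^k=z^{k+1}+z^k.
$$
With $\kappa=\beta-s=s(1-s)/(2+s)$, define
$$
\begin{aligned}
W_k&=\frac1{2+s}\Big[\frac{(1+s)^2}s\|\tau^k\|^2+(1+s)(\tau^k,z^k)-\frac\kappa2\|z^k\|^2\Big],\\
R_k&=\|\tau^k\|^2+\frac{s(s+5)}{(2+s)^2}(\tau^k,v^k)+\frac{s(s^2+22s+4)}{4(2+s)^3}\|v^k\|^2 .
\end{aligned}
$$

**Lemma 2.1.** *We have $R_k\ge c\|\tau^{k+1}\|^2$ and*
$$
(\pi^k,z^{k+1})+\frac\beta4\|z^{k+1}-z^k\|^2=W_{k+1}-W_k+R_k.\tag{2.4}
$$

*Proof.* Since $2s-(1+s)\beta=\kappa$, equation (2.3) becomes
$$
(1+s)\tau^{k+1}=\tau^k+\kappa v^k.\tag{2.5}
$$
The left side of (2.4) equals $(\tau^k,z^{k+1})+\frac\beta4\|v^k\|^2$. Take the inner product of (2.5) with $z^{k+1}$. Using $z^{k+1}=v^k-z^k$ and $2(v^k,z^{k+1})=\|z^{k+1}\|^2-\|z^k\|^2+\|v^k\|^2$, we get
$$
(2+s)(\tau^k,z^{k+1})=\Big[(1+s)(\tau^j,z^j)-\frac\kappa2\|z^j\|^2\Big]_{j=k}^{j=k+1}+(1+s)(\tau^k,v^k)-\frac\kappa2\|v^k\|^2 .
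$$
Taking squared norms in (2.5) gives
$$
0=\frac{(1+s)^2}s\big(\|\tau^{k+1}\|^2-\|\tau^k\|^2\big)+(2+s)\|\tau^k\|^2-\frac{2\kappa}s(\tau^k,v^k)-\frac{\kappa^2}s\|v^k\|^2 .
$$
Add these identities, add $\frac{3s}4\|v^k\|^2$ to both sides, and divide by $2+s$. This yields (2.4), because
$$
1+s-\frac{2\kappa}s=\frac{s(s+5)}{2+s},\qquad \frac{3s}4-\frac\kappa2-\frac{\kappa^2}s=\frac{s(s^2+22s+4)}{4(2+s)^2}.
$$
The discriminant of the form $R_k$ is $-s(14s^2+23s+8)/(2+s)^4<0$. Hence $R_k\ge c(\|\tau^k\|^2+\|v^k\|^2)$, and (2.5) gives the first assertion. ∎

### 2.3. Convergence

Our energy is
$$
E_k=\frac1{2r}\|e^k\|^2+\frac{\gamma_0}2\|z^k\|^2+W_k .
$$

**Lemma 2.2.** *We have $cN_k^2\le E_k\le CN_k^2$. In particular, $\sqrt{E_k}$ is a norm of $(e^k,\pi^k)$.*

*Proof.* The upper bound holds because $\gamma_0\le\beta$. By (2.1),
$$
E_k\ge\frac\beta4\|z^k\|^2+W_k=\frac1{2+s}\Big[\frac1s\Big\|(1+s)\tau^k+\frac s2z^k\Big\|^2+\frac{s-\kappa}2\|z^k\|^2\Big].
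$$
Since $s-\kappa=s(1+2s)/(2+s)>0$, it follows that $E_k\ge c(\|z^k\|^2+\|\pi^k\|^2)$. Then also $\frac1{2r}\|e^k\|^2\le E_k+|W_k|\le CE_k$. ∎

**Lemma 2.3.** *Assume (1.6). Then*
$$
E_{k+1}+\eta D_{k+1}+R_k\le E_k,\tag{2.6}
$$
*and, with $\nu=c\,\eta\min\{1,\gamma,\alpha r\}$ for a suitable $c$,*
$$
\nu E_{k+1}\le\eta D_{k+1}+R_k.\tag{2.7}
$$

*Proof.* By (1.5),
$$
(1-\eta)D_{k+1}\ge\gamma_0\|z^{k+1}\|^2\ge\frac{\gamma_0}2\big(\|z^{k+1}\|^2-\|z^k\|^2\big)+\frac{\gamma_0}4\|z^{k+1}-z^k\|^2 .
$$
The second inequality is the one that [13] applies to the control error. Insert this bound into (2.2) and apply (2.1) to $e^{k+1}-e^k$. The coefficients of $\|z^{k+1}-z^k\|^2$ add up to $\beta/4$, so (2.4) gives (2.6).

Next, $\pi^{k+1}=\tau^{k+1}+\beta z^{k+1}$. Strong convexity, (1.5) and Lemma 2.1 therefore give
$$
N_{k+1}^2\le\Big(\frac1{\alpha r}+\frac{1+2\beta^2}\gamma\Big)D_{k+1}+CR_k .
$$
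Lemma 2.2 now yields (2.7). ∎

**Theorem 2.4.** *Let $r,s>0$ satisfy (1.6). For every initial point, the iterates of (1.2) satisfy*
$$
N_k^2+\eta D_{k+1}\le C(1+\nu)^{-k}N_0^2,\qquad \nu=c\,\eta\min\{1,\gamma,\alpha r\},
$$
*where $c,C>0$ depend only on $s$. In particular, $u^k$, $Su^k$ and $p^k$ converge strongly and linearly to $u^*$, $Su^*$ and $p^*$.*

*Proof.* Lemma 2.3 gives $(1+\nu)E_{k+1}\le E_k$ and $\eta D_{k+1}\le E_k$. Apply Lemma 2.2. ∎

The theorem of [13] is stated with the auxiliary variables $y^{k+1}=p^k+y_d$ and $\lambda^{k+1}=p^k+sS(u^{k+1}-u^k)$. These converge linearly as well.

We next show that (1.6) is sharp, and that an estimate uniform in $r$ requires a growth constant.

**Proposition 2.5.**

*(i) Let $S$ be compact and $\gamma\ge\alpha/\|S\|^2$. There is a convex $\theta$ with growth constant $\gamma$ such that, whenever (1.6) fails, (1.2) does not converge from some initial point.*

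*(ii) Suppose that $\|z^1\|\le C_0\|\pi^0\|$ for $u^0=u^*$, all $p^0$, and arbitrarily large $r$. Then $1/(4C_0)$ is a growth constant.*

*Proof.* (i) Take $\theta(u)=\frac12(\gamma\|S\|^2-\alpha)\|u\|^2$, which satisfies (1.5). The error iteration is linear, and a leading singular pair of $S$ spans an invariant plane. The eigenvalues on this plane are the roots of
$$
\big((1+r\gamma\|S\|^2)\zeta-1\big)\big((1+s)\zeta-1\big)+rs\|S\|^2(2\zeta-1).
$$
The value at $\zeta=-1$ is $(2+r\gamma\|S\|^2)(2+s)-3rs\|S\|^2$, which is nonpositive if (1.6) fails. There is then an eigenvalue $\zeta\le-1$.

(ii) Let $H(u)=g(u)-g(u^*)+(S^*p^*,u-u^*)$, so that $0\le H(u)\le D(u,\xi)$. The point $u^1$ minimizes
$$
H(u)+(\pi^0,S(u-u^*))+\frac1{2r}\|u-u^*\|^2,
$$
and the minimum is at least $(\pi^0,z^1)\ge-C_0\|\pi^0\|^2$. Fix $u$, choose $\pi^0=-S(u-u^*)/(2C_0)$, and let $r\to\infty$. This gives $H(u)\ge\|S(u-u^*)\|^2/(4C_0)$. ∎

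## 3. Regularization-independent convergence for (P) and (E)

In this section we assume for (P) that $\partial\Omega$ is smooth and $\overline\omega\subset\Omega$. The dimension $d$ is arbitrary. Constants may now depend on the problem, but not on $\alpha$.

### 3.1. Preliminary

The *adjoint state* $q$ of $p\in Y$ solves $-\Delta q=p$ in case (E), and $-q_t-\Delta q=p$ with $q(T)=0$ in case (P). It has zero boundary values, and $S^*p=q|_X$. The adjoint state of $p^*$ is denoted by $q^*$.

We fix a space $Z$ of targets and a weight $m$.

- For (E), $Z=L^\ell(\Omega)$ with $\max\{2,d\}<\ell<\infty$, and $m=1$.
- For (P), $Z$ is the closure of $C^\infty(\overline Q)$ in the parabolic Hölder space $C^{3/2,3/4}(\overline Q)$, and $m=T-t$.

We use the following standard regularity facts.

- **(R1)** $S$ maps $U_{ad}$ into $Z$, and it maps weakly convergent sequences in $U_{ad}$ to convergent sequences in $Z$.
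- **(R2)** $\|q\|_{H^1}\le C\|p\|$, with the $H^1$ norm taken over $\Omega$ or $Q$.
- **(R3)** For (E), $p\mapsto q$ is continuous from $Z$ to $C(\overline\Omega)$ and to $C^1_{\rm loc}(\Omega)$. For (P), the functions $q,\nabla_xq,q_t,\nabla_xq_t$ are continuous on $\Omega\times[0,T]$ and depend continuously on $p\in Z$, uniformly on compact subsets. If $p$ is smooth, so is $q$ on $\Omega$ or $\Omega\times[0,T]$, respectively.

Fact (R2) is the energy estimate. For (E), the other two follow from compactness of $S$ in $L^2$, the $L^\infty$ bound, continuity up to the boundary, and interior $W^{2,\ell}$ estimates [7, Chapters 8–9]. For (P), $S$ is bounded from $L^\infty(X)$ to every $W^{2,1}_\ell(Q)$ with $2\le\ell<\infty$, and this space embeds compactly in $Z$ for large $\ell$. Local Schauder estimates bound $q$ in $C^{7/2,7/4}$ on compact subsets of $\Omega\times[0,T]$ [10, Chapters II and IV].

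We call $p\in Z$ *regular* if its adjoint state has the following property.

- For (E), $\nabla q\ne0$ wherever $|q|=\mu$.
- For (P), $(\nabla_xq,q_t)\neq0$ at the zeros of $q$ in $\overline\omega\times[0,T)$, and $(q_t,\nabla_xq_t)\ne0$ on $\overline\omega\times\{T\}$.

Finally, put
$$
K=\max\{|a|,|b|\},\qquad \delta=\big||q^*|-\mu\big|,\qquad G(v)=\frac\alpha2v^2+\mu|v|+I_{[a,b]}(v).
$$
Then $\xi\in\partial g(u)$ if and only if $\xi\in\partial G(u)$ almost everywhere.

### 3.2. A uniform growth constant

For $h\ge0$, define pointwise
$$
F(h)=\frac{h^2}{4\alpha}\mathbf 1_{\{\delta\le2\alpha K\}}+2Kh\,\mathbf 1_{\{\delta\le2h\}}.
$$
This function is nondecreasing in $h$, and $F(h)\le5Kh^2/\delta$ where $\delta>0$.

**Lemma 3.1.** *Let $\xi\in\partial g(u)$ and $e=u-u^*$. For every measurable $\phi$,*
$$
|\phi e|\le(\xi+q^*)e+F(|\phi|)\quad\text{a.e. in }X.\tag{3.1}
$$
*Moreover, let $\Lambda$ be a segment with its length measure, or $X$ itself. If $|\Lambda\cap\{\delta\le\epsilon\}|\le M\epsilon$ for all $\epsilon>0$, then*
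$$
\int_\Lambda F(|\phi|)\le5KM\|\phi\|_{L^\infty(\Lambda)}^2 .\tag{3.2}
$$

*Proof.* We have $(\xi+q^*)e\ge\alpha e^2$, so Young's inequality gives (3.1) where $\delta\le2\alpha K$.

Consider a point with $\delta>2\alpha K$ and $e\ne0$. Choose $v\ne0$ strictly between $u$ and $u^*$. By monotonicity, $G'(v)=\alpha v\pm\mu$ lies between $\xi$ and $-q^*$. Thus $|\xi+q^*|\ge\delta-\alpha K\ge\delta/2$, and $(\xi+q^*)e\ge\delta|e|/2$. This proves (3.1) if $\delta>2|\phi|$. If $\delta\le2|\phi|$, use $|e|\le2K$.

For (3.2), let $h=\|\phi\|_{L^\infty(\Lambda)}$. The two terms of $F(h)$ contribute at most $KMh^2/2$ and $4KMh^2$. ∎

**Lemma 3.2.** *Let $\bar p\in Z$ be regular. There are $\gamma>0$ and a neighborhood $\mathcal N\subset Z$ of $\bar p$, consisting of regular functions, with the following property. For every $\alpha>0$ and every target with $p^*\in\mathcal N$,*
$$
D(u,\xi)\ge\gamma\big(\|S(u-u^*)\|^2+\|\sqrt m\,(u-u^*)\|_{L^1}^2\big)\qquad(\xi\in\partial g(u)).\tag{3.3}
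$$

*Proof.* Let $q$ be the adjoint state of $\bar p$. The set $\overline X\cap\{|q|=\mu\}$ is a compact subset of $\Omega$ in case (E), and of $\Omega\times[0,T]$ in case (P). Cover it by finitely many axis-parallel boxes that are relatively open and compactly contained in that set. By regularity, we can arrange that each box is of one of two types, for some $c>0$.

1. One first-order partial derivative of $q$ has modulus at least $c$ on the box.
2. The problem is (P), the box reaches $t=T$, and $|\partial_{x_j}q_t|\ge c$ on it for some $j$.

After decreasing $c$, we have $||q|-\mu|\ge c$ on the rest of $\overline X$. By (R3), all these bounds persist, with a smaller $c$, in a neighborhood $\mathcal N$ of $\bar p$. On a box of type 2, $q(T)=0$ implies $|\partial_{x_j}q|\ge c(T-t)$. On a box of type 1 that reaches $t=T$, the distinguished derivative must be $q_t$. Hence every element of $\mathcal N$ is regular.

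Now let $p^*\in\mathcal N$. Slice each box into segments $\Lambda$ parallel to its distinguished direction. The function $q^*$ is monotone on each segment. Thus (3.2) holds with $M=4/c$ for type 1, and with $M=4/(c(T-t))$ for type 2. For $\phi\in H^1$ and almost every segment,
$$
\|\phi\|_{L^\infty(\Lambda)}^2\le\frac1{|\Lambda|}\int_\Lambda\phi^2+2\int_\Lambda|\phi||\nabla\phi|,
$$
where $\nabla$ includes the time derivative in case (P). Integrate over the segments, and use $F(h)\le5Kh^2/c$ outside the boxes. For every $\lambda>0$ we obtain
$$
\int_XF(\lambda|\phi|)\le C\lambda^2\int\frac{|\phi|}m\big(|\phi|+|\nabla\phi|\big)\le C\lambda^2\|\phi/m\|_{L^2}\|\phi\|_{H^1},
$$
where the second integral and the norms are taken over $\Omega$ or $Q$.

Let $\phi$ be the adjoint state of a unit vector of $Y$. In case (P), Hardy's inequality gives $\|\phi/(T-t)\|_{L^2}\le2\|\phi_t\|_{L^2}$. In both cases, (R2) therefore yields
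$$
\int_XF(\lambda|\phi|)\le C\lambda^2.\tag{3.4}
$$
The same bound holds for $\phi=\sqrt m$, because $M\|\sqrt m\|^2_{L^\infty(\Lambda)}$ is bounded over all segments.

For either kind of $\phi$, (3.1) and (3.4) give $\lambda\int_X|\phi e|\le D(u,\xi)+C\lambda^2$. Optimizing in $\lambda$ gives $\big(\int_X|\phi e|\big)^2\le4C\,D(u,\xi)$. Since $\|Se\|=\sup_{\|p\|=1}(S^*p,e)$, this proves (3.3). ∎

For (E) with $d\le3$, the last step also gives an explicit constant under the classical measure condition $|\{\delta\le\epsilon\}|\le M\epsilon$. Taking $\Lambda=X$ shows that $1/(20KM\|S^*\|^2_{L^2\to L^\infty})$ is a growth constant.

### 3.3. Generic targets and convergence

For $\alpha=0$, problem (1.1) still has a solution, since $U_{ad}$ is bounded. Its optimal state is unique by strict convexity. Denote the corresponding $p^*$ by $\bar p(y_d)$, and let
$$
\mathcal G=\{y_d\in Z:\ \bar p(y_d)\text{ is regular}\}.
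$$

**Lemma 3.3.** *The set $\mathcal G$ is open and dense in $Z$. For each $y_d\in\mathcal G$, inequality (3.3) holds for all $\alpha>0$ with one constant $\gamma>0$.*

*Proof.* *Openness and uniformity.* Let $\alpha_n\to0$ with $\alpha_n\ge0$, let $y_{d,n}\to y_d$ in $Z$, and let $u_n$ be corresponding optimal controls. Every subsequence of $(u_n)$ has a weakly convergent subsequence. By weak lower semicontinuity, its limit is optimal for $\alpha=0$ and $y_d$. By (R1), $Su_n-y_{d,n}\to\bar p(y_d)$ in $Z$.

Together with Lemma 3.2, this shows that $\mathcal G$ is open, and that (3.3) holds uniformly for $\alpha$ below some $\alpha_0>0$. For $\alpha\ge\alpha_0$, use $D(u,\xi)\ge\alpha_0\|u-u^*\|^2$.

*Regular functions are dense.* It suffices to approximate a smooth $p$. For (E), Sard's theorem gives arbitrarily small $\epsilon$ such that $\pm\mu/(1+\epsilon)$ are regular values of $q$. Then $(1+\epsilon)p$ is regular.

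For (P), the function $\tilde q=q/(T-t)$ is smooth on $\Omega\times[0,T]$. Choose $\psi_0\in C_c^\infty(\Omega)$ equal to one near $\overline\omega$. The adjoint state of
$$
p_\epsilon=p+\epsilon\big(\psi_0-(T-t)\Delta\psi_0\big)
$$
equals $(T-t)(\tilde q+\epsilon)$ near $\overline X$. Hence $p_\epsilon$ is regular if $-\epsilon$ is a regular value of $\tilde q|_Q$, $\tilde q(\cdot,0)$ and $\tilde q(\cdot,T)$. By Sard's theorem, this holds for almost every $\epsilon$.

*The set $\mathcal G$ is dense.* In this step $\alpha=0$. If $p$ is regular, then $X\cap\{|q|=\mu\}$ is a null set. There is therefore a unique $u[p]$ with $-q\in\partial G(u[p])$ almost everywhere. The optimality conditions show that $Su[p]-p\in\mathcal G$.

Fix $y_d\in Z$ with an optimal control $u^*$, and let $\Sigma=X\cap\{|q^*|=\mu\}$. Off $\Sigma$, the map $(\partial G)^{-1}$ is single-valued and constant near $-q^*$. On $\Sigma$, we have $(\partial G)^{-1}(-q^*)=[u_-,u_+]\ni u^*$. Its value is $u_-$ slightly below $-q^*$ and $u_+$ slightly above.

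Every function on $\Sigma$ with values in $[0,1]$ is a weak $L^2$ limit of characteristic functions. Thus $u^*$ is a weak limit of controls $\hat u$ that equal $u^*$ off $\Sigma$ and take values in $\{u_-,u_+\}$ on $\Sigma$. Since $y_d=Su^*-p^*$, it suffices by (R1) to prove that $S\hat u-p^*\in\overline{\mathcal G}$ for each such $\hat u$.

Given $\epsilon>0$, choose $\psi\in C_c^\infty(X)$ such that, outside a set of measure $\epsilon$,
$$
\psi>0\ \text{ on }\Sigma\cap\{\hat u=u_-\},\qquad \psi<0\ \text{ on }\Sigma\cap\{\hat u=u_+\}.
$$
The function $\psi$ is the adjoint state of a smooth $\varphi\in Z$. Choose regular $p_n$ with $\|p_n-p^*-\varphi/n\|_Z\le n^{-2}$. By (R3), their adjoint states equal $q^*+\psi/n+O(n^{-2})$ on $X$. Hence $u[p_n]\to\hat u$ almost everywhere outside the exceptional set.

Letting $\epsilon\to0$ and taking a diagonal sequence, we obtain regular $p_n\to p^*$ in $Z$ with $u[p_n]\to\hat u$ in $L^2$. By (R1), the targets $Su[p_n]-p_n\in\mathcal G$ converge in $Z$ to $S\hat u-p^*$. ∎

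**Theorem 3.4.** *For every target in the open and dense set $\mathcal G\subset Z$ there is $s_0>0$ with the following properties. Fix $s\in(0,s_0]$ and any $(u^0,p^0)$.*

*(i) The method (1.2) converges linearly for all $\alpha>0$ and all $r>0$.*

*(ii) There are $C$ and $\rho<1$, independent of $\alpha$ and $r$, such that*
$$
\|u^k-u^*\|+\|Su^k-Su^*\|+\|p^k-p^*\|\le C\rho^k
$$
*for all $k\ge0$, all $\alpha>0$ and all $r\ge\max\{1,1/\alpha\}$.*

*Proof.* Take $\gamma$ from Lemma 3.3 and set $s_0=\gamma/3$. Then $\beta\le\gamma/2$, so (1.6) holds with $\eta\ge1/2$ for every $r$. Theorem 2.4 gives (i).

In (ii), $\nu$ is bounded below independently of $\alpha$ and $r$. Also $N_0$ is uniformly bounded, since $r\ge1$, $u^*\in U_{ad}$ and $p^*=Su^*-y_d$. Hence $N_k$ and $D_k$ decay geometrically with uniform constants. For $k\ge1$ we have $|e^k|\le2K$, and $m^{-1/2}$ is integrable. Thus (3.3) gives
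$$
\|e^k\|^2\le2K\|\sqrt m\,e^k\|_{L^1}^{1/2}\|e^k/\sqrt m\|_{L^1}^{1/2}\le CD_k^{1/4}.
$$
This proves (ii). ∎

**Remark 3.5.** For $y_d\in\mathcal G$ and small $s$, strong convergence also holds at $\alpha=0$, for every $r>0$. Indeed, Lemmas 3.1 and 3.2 remain valid with the first term of $F$ omitted, and (2.6) does not use $\alpha>0$. Summing (2.6) gives $D_k\to0$ and $R_k\to0$. Hence $e^k\to0$ and $\pi^k\to0$.

## 4. The exact local convergence factor

We now consider (E), or (P) with any open $\omega\subset\Omega$, for a fixed target and $\alpha>0$. In both cases $S$ is compact. Let $\mathcal I$ be the *inactive set*, on which $G$ is differentiable at $u^*$, and let $\chi$ be its characteristic function. We assume
$$
|\mathcal I|>0,\quad\text{and }(u^*,-q^*)\text{ is a corner of the graph of }\partial G\text{ only on a null set}.\tag{4.1}
$$
In finite dimensions, local rates follow from finite identification of the active set [11]. Here we use compactness in its place.

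Put $A=1+\alpha r$, $B=1+s$, $\sigma_*=\|S\chi\|$, and
$$
P_\sigma(\zeta)=(A\zeta-1)(B\zeta-1)+rs\sigma^2(2\zeta-1).
$$
With $\zeta_\pm$ the roots of $P_{\sigma_*}$, define
$$
\rho_*=\max\{1/A,\ 1/B,\ |\zeta_+|,\ |\zeta_-|\}.
$$
Write $w^k=(e^k,\pi^k)$. We call $\varrho$ a *local factor* if there is $C$ such that $\|w^k\|\le C\varrho^k\|w^0\|$ for all $k$ and all sufficiently small $w^0$.

**Theorem 4.1.** *Assume (4.1). Every local factor is at least $\rho_*$, and every $\varrho$ with $\rho_*<\varrho<1$ is a local factor. A local factor below one exists if and only if*
$$
rs\|S\chi\|^2<\frac{(2+\alpha r)(2+s)}3 .
$$

*Proof.* The scalar map $(I+r\partial G)^{-1}$ is piecewise affine with slopes $0$ and $1/A$. Taking difference quotients gives
$$
e^{k+1}=A^{-1}\Theta_k(e^k-rS^*\pi^k),\qquad0\le\Theta_k\le1,
$$
where we set $\Theta_k=\chi$ at points at which the bracket vanishes. Together with (2.3), this reads $w^{k+1}=\mathcal M(\Theta_k)w^k$ with uniformly bounded linear operators $\mathcal M(\Theta_k)$. Let $\mathcal M=\mathcal M(\chi)$.

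By (4.1), $u^*-rq^*$ avoids the kinks of the scalar map almost everywhere. Hence, for fixed $k$, $\Theta_k\to\chi$ in measure as $w^0\to0$. The multiplication operators $\Theta_k$ then converge strongly to $\chi$.

*The spectral radius of $\mathcal M$ is $\rho_*$.* The operator $\mathcal M$ is a compact perturbation of $\operatorname{diag}(\chi/A,\,I/B)$. Its spectrum therefore contains $1/A$ and $1/B$, and every spectral point $\zeta\notin\{0,1/A,1/B\}$ is an eigenvalue. An eigenvector $(e,\pi)$ for such a point satisfies $e=\chi e\ne0$ and
$$
(A\zeta-1)(B\zeta-1)e+rs(2\zeta-1)\chi S^*S\chi e=0.
$$
Thus $P_\sigma(\zeta)=0$ for some $\sigma\in[0,\sigma_*]$. Conversely, $\zeta_\pm$ belong to the spectrum; if $\sigma_*>0$, they are the eigenvalues on the plane spanned by a leading singular pair of $S\chi$.

A real quadratic $\zeta^2+c_1\zeta+c_0$ has both roots in $|\zeta|\le\varrho$ exactly when
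$$
c_0\le\varrho^2,\qquad \varrho|c_1|\le\varrho^2+c_0.
$$
These conditions are convex in $(c_0,c_1)$, and $P_\sigma$ is a convex combination of $P_0$ and $P_{\sigma_*}$. This proves the claim.

The strict form of the same test shows that $\rho_*<1$ if and only if $P_{\sigma_*}(-1)>0$, because $P_{\sigma_*}(1)>0$ and $P_{\sigma_*}(0)<AB$ always hold. This is the stated step-size condition.

*Lower bound.* For $w^0=\epsilon w$ and $\epsilon\to0$, we have $w^k/\epsilon\to\mathcal M^kw$. A local factor $\varrho$ thus gives $\|\mathcal M^k\|\le C\varrho^k$, so $\varrho\ge\rho_*$.

*Upper bound.* Let $\rho_*<\varrho<1$, and choose $n$ with $\|\mathcal M^n\|+2A^{-n}\le\varrho^n$. Expand
$$
\mathcal M(\Theta_{n-1})\cdots\mathcal M(\Theta_0)=\operatorname{diag}(A^{-n}\Theta_{n-1}\cdots\Theta_0,\ B^{-n}I)+\mathcal K .
$$
Each entry of $\mathcal K$ is a finite linear combination of products of the $\Theta_j$, $S$ and $S^*$, and each product contains $S$ or $S^*$. A bounded, strongly convergent family of self-adjoint operators converges in norm after multiplication on either side by a compact operator. Hence $\mathcal K$ converges in norm to the corresponding part of $\mathcal M^n$ as $w^0\to0$.

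The diagonal parts differ by at most $A^{-n}$. Therefore $\|w^n\|\le\varrho^n\|w^0\|$ on a small ball. Repeating this estimate, and using the uniform bound on the intermediate steps, shows that $\varrho$ is a local factor. ∎

**Corollary 4.2.** *Assume (4.1). If $r,s$ satisfy (1.4), and in particular if they satisfy (1.3), then*
$$
\rho_*>1-\frac{2\sqrt\alpha}{\sqrt3\,\|S\|}.
$$

*Proof.* Let $h=\min\{\alpha r,s\}$. Dividing (1.4) by $\alpha rs$ gives $3\|S\|^2/\alpha<(1+2/h)^2$. Hence
$$
1-\rho_*\le\frac h{1+h}\le\frac{2h}{2+h}<\frac{2\sqrt\alpha}{\sqrt3\,\|S\|}.\qquad∎
$$

In the setting of Section 3, assumption (4.1) holds for $y_d\in\mathcal G$ and small $\alpha$, unless $u^*$ is locally constant. Indeed, corners occur only where $\delta\le\alpha K$. This set lies in the boxes of Lemma 3.2, where all level sets of $q^*$ are null. Moreover, $u^*$ is continuous, so $\mathcal I$ is open, and it is empty only if $u^*$ is locally constant. On these problems, the earlier step sizes thus force a factor tending to one as $\alpha\to0$, whereas those of Theorem 3.4 do not.

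Some targets must be excluded from Theorem 3.4. For (P) with $a<0<b$ and $y_d=0$, we have $\mathcal I=X$. Local linear convergence then requires (1.4), and Corollary 4.2 applies.

## 5. Extension: the primal-dual method with operator learning

Replace $S^*p^k$ and $S(2u^{k+1}-u^k)$ in (1.2) by
$$
S^*p^k+f_a^k\qquad\text{and}\qquad S(2u^{k+1}-u^k)+f_s^k .
$$
This covers the learned scheme of [13]. The surrogates need not be linear, continuous, or adjoint to each other. Assume that, for all $k$, all $u$ and all $\xi\in\partial g(u)$,
$$
\|f_s^k\|\le\varepsilon_s,\qquad |(f_a^k,u-u^*)|\le\varepsilon_a\sqrt{D(u,\xi)}.\tag{5.1}
$$
One may always take $\varepsilon_a=\sup_k\|f^k_a\|/\sqrt\alpha$.

**Theorem 5.1.** *Assume (1.6) and (5.1). Then*
$$
N_k+\sqrt{D_{k+1}}\le C\big(\rho^kN_0+\varepsilon_s+\varepsilon_a\big),
$$
*where $C$ and $\rho<1$ depend only on $s$ and on a positive lower bound for $\eta\min\{1,\gamma,\alpha r\}$. In the setting of Theorem 3.4(ii), for $k\ge1$,*
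$$
\|\sqrt m\,e^k\|_{L^1}+\|Se^k\|+\|\pi^k\|\le C\Big(\rho^k+\sup_j\|f_s^j\|+\sup_j\|f_a^j/\sqrt m\|_{L^\infty}\Big),
$$
*with $C$ and $\rho<1$ independent of $\alpha$ and $r$.*

*Proof.* The subgradient $\xi^{k+1}$ acquires the term $-f_a^k$. The right side of (2.2) therefore becomes
$$
-(f_a^k,e^{k+1})\le\frac\eta2D_{k+1}+\frac{\varepsilon_a^2}{2\eta}.
$$
Let $\widetilde E_{k+1}$ be the energy obtained when this primal step is followed by an exact dual step. The proof of Lemma 2.3 gives
$$
\widetilde E_{k+1}+\frac\eta2D_{k+1}+R_k\le E_k+\frac{\varepsilon_a^2}{2\eta},\qquad \nu\widetilde E_{k+1}\le\eta D_{k+1}+R_k .\tag{5.2}
$$
The actual dual step differs by $sf_s^k/(1+s)$. With $\rho=(1+\nu/2)^{-1/2}$, Lemma 2.2 and the triangle inequality give
$$
\sqrt{E_{k+1}}\le\rho\sqrt{E_k}+\frac{\varepsilon_a}{\sqrt{2\eta}}+C\varepsilon_s .
$$
Summing the geometric series bounds $N_k$, and (5.2) then bounds $D_{k+1}$.

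For the second assertion, (3.3) allows $\varepsilon_a=\gamma^{-1/2}\sup_j\|f_a^j/\sqrt m\|_{L^\infty}$, and it bounds $\|\sqrt m\,e^k\|_{L^1}$ by $\sqrt{D_k/\gamma}$. The constants are uniform as in the proof of Theorem 3.4. ∎

## 6. Conclusions and perspectives

The step sizes of (1.2) can be enlarged according to the growth of the given problem at its solution. For generic targets in the two model problems, this removes the upper bound on $r$ and makes the number of PDE solves independent of $\alpha$, without changing the iteration. The same estimate controls the effect of learned solution operators.

The best growth constant depends on the target and is usually unknown in advance, so an adaptive choice of $s$ would be useful. Our genericity proof for (P) requires an interior control region, although Theorems 2.4 and 4.1 do not. All results are in function space; we have not analyzed discretized control spaces or run numerical experiments.
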